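# The Price of a Cycle in Stochastic Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic aggregation (STAG) multiplies the messages of a graph neural network by random weights. We ask whether the distribution of these weights matters once their variance σ² is given, and we answer exactly for weak noise. For any two non-isomorphic graphs, we determine the order in σ at which a fixed network can separate their expected outputs. Gaussian noise pays a factor σ² for each independent cycle of the cheapest pattern that distinguishes the graphs. Bernoulli noise pays σ² only for each vertex needed to meet all of its cycles. A single formula, in terms of the cumulants of the noise, covers both cases and every rescaled distribution with finite moments, and almost every weight setting of a large enough network attains it. Gaussian noise is the unique least expressive choice. We also find the sharp number of forward passes for Gaussian and Bernoulli noise. On some pairs of n-vertex graphs it is $\Theta(\sigma^{-2})$ for Bernoulli noise and $\sigma^{-\Omega(n^{1/4}/\sqrt{\log n})}$ for Gaussian noise.

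## 1 Introduction: Noise in Graph Neural Networks and Its Distribution

Deterministic message passing cannot separate graphs that the Weisfeiler–Leman (WL) test fails to separate [2]. Wang and Karaletsos [1] proposed STAG, which reweights every message at random. They compared Gaussian, uniform and Bernoulli weights of several strengths on benchmarks, and asked whether STAG can exceed the WL test.

That randomness can exceed the WL test is well understood: networks with random node features are universal [3]. In that theory, the choice between uniform and Gaussian features makes no difference [4]. However, those results let the network amplify its random input as much as it needs, whereas STAG perturbs a network that already works without noise. We therefore ask:

*Fix a network and turn the noise down. How fast does its ability to tell two graphs apart fade, and how does the rate depend on the noise distribution?*

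Our contributions are the following.

- We attach to each noise distribution a *cost* on graphs. The exact order of separation is the least cost of a pattern with different homomorphism counts in the two graphs (Theorem 1).
- We determine, up to constants, how many forward passes identify the input under Gaussian and Bernoulli noise (Theorem 2).
- We decide when one distribution is at least as expressive as another (Theorem 3). We also show that the exponents can differ by a polynomial in the graph size (Theorem 4).

All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Graphs

Graphs are finite and simple. Each vertex carries a label from a fixed finite set, encoded as a one-hot vector $x_v$. We write $\hom(F,G)$ for the number of label-preserving homomorphisms from $F$ to $G$. The counts from connected patterns $F$ determine $G$ up to isomorphism [5]. The counts from trees determine exactly its WL class [6].

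The *cycle rank* is $\beta(F)=|E|-|V|+\#\text{components}$. The *feedback vertex number* $\tau(F)$ is the least number of vertices meeting all cycles. For non-isomorphic $G,H$, call a connected $F$ *distinguishing* if $\hom(F,G)\ne\hom(F,H)$. Let $\beta^*$ and $\tau^*$ be the minima of $\beta$ and $\tau$ over distinguishing patterns.

### 2.2 Noise

A *noise* $q$ is a family of laws for a weight $z$, indexed by small $\sigma>0$, of one of two kinds.

- **Scale noise:** $z=1+\sigma\xi$, where $\xi$ is fixed and has mean 0, variance 1 and finite moments of all orders. Examples are Gaussian, uniform and centered exponential $\xi$.
- **Bernoulli noise:** $z=0$ with probability $\sigma^2$, and $z=1$ otherwise.

Both have variance $\sigma^2(1+o(1))$. Let $\kappa_s$ be the $s$-th cumulant of $z$. For $s\ge2$, let $a_s$ be its order of vanishing in $\sigma$. For scale noise, $a_s=s$ if $\kappa_s(\xi)\neq0$, and $a_s=\infty$ otherwise. For Bernoulli noise, $\kappa_s=(-1)^s\sigma^2+O(\sigma^4)$, so $a_s=2$.

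### 2.3 Networks

Each edge gives two arcs. Every arc $u\to v$ carries a vector $Z_{uv}\in\mathbb R^m$, and all coordinates on all arcs are independent copies of $z$. A *network* starts from $h_v^{(0)}=(x_v,\deg v)$ and computes

$$h_v^{(l)}=\phi_l\Big(h_v^{(l-1)},\sum_{u\in N(v)}\mu_l\big(h_v^{(l-1)},h_u^{(l-1)},Z_{uv}\big)\Big),\qquad f(G,Z)=\psi\Big(\sum_v h_v^{(L)}\Big)\in\mathbb R .$$

The maps $\mu_l,\phi_l,\psi$ do not depend on $\sigma$. This form allows mean aggregation, attention, and noise shared across layers or channels. It also allows edge means and relative variances predicted by a deterministic network, as in variational STAG.

A network is *plain* if $\mu_l=Z^{(l)}_{uv}\odot h_u^{(l-1)}$, where the $Z^{(l)}_{uv}$ are disjoint blocks of coordinates. This is STAG with sum aggregation and independent weights for each layer and channel.

A network is *regular* on $G$ if two conditions hold:

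- $f(G,\cdot)$ is Borel and polynomially bounded;
- each map is $C^\infty$ near the points where it is evaluated when $Z=\mathbf 1$.

For example, a plain ReLU network is regular if no pre-activation of its noiseless pass is exactly zero.

All asymptotics are for $\sigma\to0$. Constants may depend on the graphs, the network and the noise.

## 3 Related Work

### 3.1 Randomized Graph Neural Networks

DropGNN gains expressiveness from rare node deletions [7], which are closely related to marking nodes [8]. Kanatsoulis and Ribeiro [9] and Peltonen et al. [10] count particular substructures using moments of random inputs. Nerem et al. [11] prove hierarchies and lower bounds for the numbers of random colors and trials as graphs grow. We vary the noise level instead, and obtain matching upper and lower bounds for every pair of graphs.

### 3.2 Homomorphism Expressivity

Zhang et al. [12] show that networks with $k$ marked vertices count exactly the patterns with $\tau\le k$. Our Bernoulli case is a probabilistic counterpart of their theorem. We know of no earlier characterization for Gaussian, uniform or general noise.

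Theorem 3 uses Roberson's analysis [13] of the Cai–Fürer–Immerman (CFI) construction [14]. Neuen and Seppelt [15] proved that $\tau$ is monotone under Roberson's oddomorphisms, and we extend this to all of our costs.

Several tools are borrowed. Ordering Gaussian pairings by cycle rank is the loop expansion of field theory. Isolating a cumulant with roots of unity is due to Good [16], and a related device counts subgraphs in data streams [17]. The minimal covers defined next are known as break divisors [18].

## 4 Theory: The Cost of a Pattern

The $s$-th cumulant lets a network check that $s$ branches of its computation tree have reached the same vertex. The check closes up to $s-1$ cycles and contributes a factor $\sigma^{a_s}$. This motivates the following definition.

**Definition 1.** The *price* of $d$ cycles at one vertex is

$$w_q(d)=\min\Big\{\sum_i a_{s_i}\;:\;s_i\ge2,\ \sum_i(s_i-1)\ge d\Big\},\qquad w_q(0)=0 .$$

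A *cover* of $F$ is a map $D:V(F)\to\mathbb Z_{\ge0}$ such that $D(U):=\sum_{v\in U}D(v)\ge\beta(F[U])$ for every $U\subseteq V(F)$. The *cost* of $F$ is

$$\operatorname{cost}_q(F)=\min_{D\text{ a cover}}\ \sum_v w_q(D(v)).$$

The price is nondecreasing and subadditive, and $2\le w_q(d)\le2d$ for $d\ge1$.

**Lemma 1.** *Let $F$ be connected. Then $D$ is a cover if and only if $F$ has a spanning tree such that each remaining edge can be assigned to one of its ends, with at most $D(v)$ edges assigned to $v$. Moreover, prices and costs are as follows.*

| Noise | $w_q(d)$ for $d\ge1$ | $\operatorname{cost}_q(F)$ |
|---|---|---|
| Gaussian | $2d$ | $2\beta$ |
| Uniform | least even integer greater than $d$ | an even integer in $[\beta+\tau,\,2\beta]$ |
| Exponential | $d+1$ | $\beta+\tau$ |
| Bernoulli | $2$ | $2\tau$ |

## 5 Cost Is the Exact Order of Separation

For non-isomorphic $G,H$, put

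$$k_q(G,H)=\min\{\operatorname{cost}_q(F):F\text{ is distinguishing}\},\qquad \operatorname{gap}(\sigma)=|\mathbb Ef(G,Z)-\mathbb Ef(H,Z)|.$$

**Theorem 1.** *Let $q$ be a noise, let $G,H$ be non-isomorphic, and let $k=k_q(G,H)$.*

*(a) Every network that is regular on $G$ and $H$ has $\operatorname{gap}(\sigma)=O(\sigma^k)$. For Bernoulli noise, regularity is not needed.*

*(b) Some plain network with polynomial maps has $\operatorname{gap}(\sigma)=\Theta(\sigma^k)$.*

*(c) For every $n$ there is a plain architecture, whose updates and readout are tanh networks with one hidden layer, with the following property. For Lebesgue-almost every weight setting, every non-isomorphic pair on at most $n$ vertices has $\operatorname{gap}(\sigma)=\Theta(\sigma^{k_q(G,H)})$.*

Order zero is the WL test. Under Gaussian noise, each further power of the variance reveals exactly one more independent cycle. Part (a) shows that depth, width, attention and learned noise parameters cannot improve this rate.

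## 6 Gaussian Noise Needs More Forward Passes

An observer may use the whole output distribution rather than its mean. Suppose the input is either $G$ or $H$. Let $S(\sigma)$ be the least number of independent outputs from which some test identifies the input, with error probability at most $1/3$ in both cases. The test may depend on $\sigma$, the network and the two graphs.

**Theorem 2.** *Let $G,H$ be non-isomorphic and WL-equivalent.*

*(a) Under Gaussian noise, every network that is regular on $G$ and $H$ and has $\nabla_Zf(G,\mathbf 1)\ne0$ satisfies $S(\sigma)=\Omega(\sigma^{-(4\beta^*-2)})$.*

*(b) Under Bernoulli noise, every network satisfies $S(\sigma)=\Omega(\sigma^{-2\tau^*})$.*

*(c) In each case, the architecture in Theorem 1(c) can be chosen so that almost every weight setting attains the bound up to a constant factor.*

Since $\beta^*\ge\tau^*\ge1$, the two exponents agree only when $\beta^*=1$.

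The gradient condition says that the output responds to the noise at first order. It holds for almost all weights in (c), but it cannot be dropped. Under Gaussian noise, the specially tuned network of Theorem 1(b) has fluctuations as small as its gap.

## 7 Gaussian Noise Is the Least Expressive

Let $B$ be a connected unlabeled graph with at least one edge. Its CFI graph $B_0$ has vertices $(v,A)$, where $A$ is an even set of edges at $v$. Vertices $(u,A)$ and $(v,A')$ are adjacent when $uv\in E(B)$ and $uv\notin A\triangle A'$. The graph $B_1$ is defined in the same way, with odd sets at one chosen vertex [13].

**Theorem 3.** *For every noise $q$, we have $k_q(B_0,B_1)=\operatorname{cost}_q(B)$. Consequently, $k_q\le k_{q'}$ on all pairs of graphs if and only if $w_q\le w_{q'}$. In particular,*

$$k_{\rm Bernoulli}\le k_q\le k_{\rm Gaussian},$$

*and every non-Gaussian noise makes the second inequality strict on some pair.*

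| Base $B$ | Gaussian | Uniform | Exponential | Bernoulli |
|---|---|---|---|---|
| $K_3$ (two triangles and a hexagon) | 2 | 2 | 2 | 2 |
| $K_{2,3}$ | 4 | 4 | 3 | 2 |
| $K_{2,4}$ | 6 | 4 | 4 | 2 |
| $K_4$ (rook's and Shrikhande graphs) | 6 | 6 | 5 | 4 |

**Table 1. Equal variance does not give equal expressiveness.** Entries are $k_q(B_0,B_1)$. For the last pair, Theorem 2 gives $\Theta(\sigma^{-10})$ passes under Gaussian noise and $\Theta(\sigma^{-4})$ under Bernoulli noise.

The bases $K_{2,d+1}$ separate the exponents without bound, but their CFI graphs have size exponential in $d$. A different construction has polynomial size.

**Theorem 4.** *There is $c>0$ such that, for all large $n$, some pair of unlabeled $n$-vertex graphs has $\tau^*=1$ and $\beta^*\ge cn^{1/4}/\sqrt{\log n}$. On this pair $k_{\rm Bernoulli}=2$, while every scale noise has $k_q\ge cn^{1/4}/\sqrt{\log n}$.*

## 8 Discussion

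For weak noise, expressiveness is governed by the orders of the cumulants. Rare large perturbations reveal the most structure at a given variance. Among scale noises, a distribution with no vanishing higher cumulant, such as the exponential, is optimal.

These results concern a fixed network as $\sigma\to0$. They do not rank distributions as regularizers, and they do not cover weights that grow as the noise shrinks. We also assumed independence between arcs, which excludes symmetric edge masks and masks shared by all arcs leaving a node. Two questions remain open: the number of forward passes under uniform noise, and the best exponent in Theorem 4.

# Supplementary Material: Theorems and Proofs

## A Proof of Lemma 1

Suppose the tree and the assignment exist. Then $\beta(F[U])$ is at most the number of non-tree edges inside $U$, which is at most $D(U)$.

Conversely, let $D$ be a cover. Let $r_1$ be the rank function of the graphic matroid on $E(F)$. Let $r_2$ be that of the transversal matroid whose independent sets can be assigned to their ends within the capacities $D$. By Kőnig's theorem,

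$$r_2(X)=\min_U\big(D(U)+|X\setminus E(F[U])|\big).$$

For every $U$ we have $|X|-r_1(X)\le\beta(F[U])+|X\setminus E(F[U])|$. Hence $|X|\le r_1(X)+r_2(X)$ for all $X\subseteq E(F)$. By the matroid partition theorem [19], this condition implies that $E(F)$ is the union of a forest and an assignable set. Extend the forest to a spanning tree.

The prices follow from the cumulants. Among the orders $s\ge2$, the nonzero cumulants are $s=2$ for Gaussian $\xi$, all even $s$ for uniform $\xi$, and all $s$ for exponential $\xi$.

Every cover has total at least $\beta$. Its support meets every cycle, as we see by taking $U$ to be the complement of the support. Now let $A$ be a minimum feedback vertex set, and extend $F-A$ to a spanning tree. Every remaining edge has an end in $A$, so there is a cover of total $\beta$ supported in $A$. This cover minimizes both the total and the support size, which gives the three exact costs. The uniform price is even and lies between the exponential and Gaussian prices. ∎

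## B Proof of Theorem 1(a)

**Reduction to polynomials.** For Bernoulli noise, the maps are evaluated at finitely many points on $G$ and $H$. Replace them by interpolating polynomials.

For scale noise, fix $J$. Replace each map by a polynomial with the same derivatives up to order $J$ at the finitely many points of the two noiseless passes. The new output $\tilde f$ has the same derivatives up to order $J$ at $Z=\mathbf 1$ as $f$. Taylor's theorem and polynomial growth give, on both graphs,

$$\|f-\tilde f\|_{L^r}=O(\sigma^{J+1})\qquad\text{for every }r<\infty.\tag{1}$$

So we may assume that all maps are polynomial.

**Expansion in forests.** A *decorated forest* $T$ is a labeled rooted forest whose edges point from child (tail) to parent (head). Each edge carries finitely many *tokens*, and each token has a coordinate in $\{1,\dots,m\}$. Put

$$t_T(G,Z)=\sum_{\varphi\in\operatorname{Hom}(T,G)}\ \prod_{\text{tokens}}Z_{\varphi(e)}[j],$$

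where $e$ and $j$ are the edge and the coordinate of the token.

By induction, each coordinate of $h_v^{(l)}$ is a linear combination of such sums for trees, with the root sent to $v$. Indeed, this holds for $1$, $x_v$ and $\deg v$. Multiplication merges roots, and aggregation adds a decorated edge above a root. Thus $f$ is a finite linear combination of the $t_T$, with coefficients independent of the input graph.

A joint cumulant of noise variables vanishes unless they are all the same variable. The moment–cumulant formula therefore gives

$$\mathbb E\,t_T(G,Z)=\sum_\pi\Big(\prod_{b\in\pi}\kappa_{|b|}\Big)\hom(T/\pi,G).\tag{2}$$

Here $\pi$ ranges over partitions of the tokens in which each block has a single coordinate. The graph $T/\pi$ is formed by identifying the heads, and separately the tails, of edges that have tokens in a common block. Directions and multiplicities are then forgotten. If a loop or a label conflict arises, the term is zero on every graph, and we discard it.

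The coefficient in (2) is $O(\sigma^{a(\pi)})$, where $a(\pi)=\sum_{|b|\ge2}a_{|b|}$. It vanishes if $a(\pi)=\infty$.

**Lemma 2.** *Every component of $T/\pi$ has cost at most $a(\pi)$.*

*Proof.* We use two facts about multigraphs. Identifying two vertices raises $\beta$ by at most one. *Gluing* two oriented edges means identifying their heads, identifying their tails, and deleting one of the resulting parallel edges; this also raises $\beta$ by at most one. Neither operation raises $\beta$ if its two objects lie in different components.

Write $F=T/\pi$. Sharing a block generates an equivalence relation on $E(T)$. All edges of a class $K$ have the same head in $F$, and the same tail. Define

$$D(x)=\sum_{K\text{ with head }x}(|K|-1).$$

The blocks on $K$ connect its edges, so $|K|-1\le\sum_{b\text{ on }K}(|b|-1)$. Hence $\sum_xw_q(D(x))\le a(\pi)$. It remains to show that $D$ is a cover, since it then restricts to a cover of each component.

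Fix $U\subseteq V(F)$, with preimage $\tilde U$ in $T$. We build $F[U]$ from the forest $T[\tilde U]$ in three stages.

1. Take the classes with tail in $U$ and head outside $U$. The tail of each of their edges is the top vertex of its component of $T[\tilde U]$. Distinct edges of $T$ have distinct tails, so all these components are distinct. Identifying the tails within each class therefore leaves a forest.
2. For each class $K$ with head in $U$ and tail outside $U$, identify the heads. This raises $\beta$ by at most $|K|-1$.
3. For each class $K$ with both ends in $U$, glue its edges. This raises $\beta$ by at most $|K|-1$.

Deleting any remaining parallel edges gives $F[U]$ and does not raise $\beta$. So $\beta(F[U])\le D(U)$. ∎

If $a(\pi)<k$, no component of $T/\pi$ is distinguishing, so that term of (2) is equal on $G$ and $H$. All other terms are $O(\sigma^k)$. ∎

## C Proof of Theorem 1(b)

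Let $F$ be a distinguishing pattern of cost $k$, with an optimal cover $D$. Take the spanning tree and the assignment from Lemma 1. Since $w_q$ is nondecreasing, we may assume that exactly $D(y)$ edges are assigned to each vertex $y$.

**Cutting $F$ into a tree.** Replace each non-tree edge $xy$ assigned to $y$ by an edge from $x$ to a new copy of $y$. The result is a tree $T$ with $|E(F)|$ edges.

For each $y$ with $D(y)>0$, choose integers $s_i$ attaining $w_q(D(y))$. Form tuples of lengths $s_i$, each starting with $y$ and continuing with copies of $y$. Repetitions are allowed, and every copy must occur. This is possible because $\sum_i(s_i-1)\ge D(y)$.

Write $s_t$ for the length of a tuple $t$. Then $\sum_ta_{s_t}=k$. Homomorphisms from $F$ correspond exactly to homomorphisms from $T$ that are constant on every tuple.

**Testing equality.** The first layer creates $s_t$ channels equal to 1 for each tuple $t$. The second layer aggregates them, giving $X_v^{t,1},\dots,X_v^{t,s_t}$. Each of these is a sum of $\deg v$ fresh copies of $z$. Store

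$$\eta_v^t=\sum_{j=1}^{s_t}\omega^jX_v^{t,j},\qquad\omega=e^{2\pi i/s_t},$$

using two real channels for a complex number. These variables are independent over all pairs $(t,v)$.

The $r$-th cumulant of $\eta_v^t$ is $\deg(v)\,\kappa_r\sum_j\omega^{jr}$. It is zero for $1\le r<s_t$. So the moments of these orders vanish too, and $\mathbb E(\eta_v^t)^{s_t}=s_t\deg(v)\kappa_{s_t}$. Consequently

$$\mathbb E\prod_{j=1}^{s_t}\eta^t_{v_j}=s_t\deg(v_1)\,\kappa_{s_t}\,\mathbf 1[v_1=\dots=v_{s_t}].\tag{3}$$

**Counting.** Let $p$ be a polynomial with $p(d)=1/d$ at every positive degree of $G$ and $H$. For $y\in V(T)$, let $W_y(v)$ be the product of:

- the indicator that $v$ has the label of $y$;
- a factor $\eta_v^t$ for each occurrence of $y$ in a tuple $t$;
- a factor $p(\deg v)/s_t$ for each tuple $t$ starting with $y$.

Root $T$. Further plain layers compute, from the leaves upward,

$$m_y(v)=W_y(v)\prod_{y'\text{ child of }y}\ \sum_{u\in N(v)}Z^{y'}_{uv}\odot m_{y'}(u).$$

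Here $Z^{y'}_{uv}$ is fresh noise on the two channels of $m_{y'}$. The output is $f^*=\operatorname{Re}\sum_vm_{\rm root}(v)$.

Condition on the $\eta$'s. Different edges of $T$ use independent noise, so each contributes a factor $\kappa_1$ to the conditional expectation. Averaging over the $\eta$'s with (3) gives

$$\mathbb Ef^*(G,Z)=\kappa_1^{|E(F)|}\Big(\prod_t\kappa_{s_t}\Big)\hom(F,G),$$

and the same formula for $H$. The prefactor has order exactly $\sigma^k$. ∎

## D Proof of Theorem 1(c)

There are finitely many pairs on at most $n$ vertices. Pad their networks $f^*$ to a common depth and state dimension, using copying layers and zero channels.

We use the following principle. Let $\Lambda(f)$ be a fixed linear combination of finitely many values and $Z$-derivatives of $f(G,\cdot)$ and $f(H,\cdot)$.

> (∗) If $\Lambda\neq0$ for some polynomial plain network of this shape, then for all large hidden widths, $\Lambda\ne0$ for almost every weight setting of the tanh architecture.

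Indeed, tanh networks with one hidden layer approximate any smooth map, together with any fixed number of derivatives, uniformly on compact sets [20]. By the chain rule, some weight setting has $\Lambda\ne0$. Since $\Lambda$ is real-analytic in the weights, its zero set has measure zero.

The coefficient of $\sigma^k$ in $\mathbb Ef(G,Z)-\mathbb Ef(H,Z)$ is such a $\Lambda$. For scale noise, it is the difference between the two values of $\sum_{|\alpha|=k}\mathbb E[\xi^\alpha]\,\partial^\alpha f(\mathbf 1)/\alpha!$. For Bernoulli noise, it is a linear combination of values at Boolean $Z$. It is nonzero for $f^*$, and all lower coefficients vanish by part (a). Apply (∗) to each pair. ∎

## E Proof of Theorem 2

### E.1 Part (a)

Let $k=2\beta^*\ge2$. Letting $\sigma\to0$ in Theorem 1(a) gives $f(G,\mathbf 1)=f(H,\mathbf 1)=:f_0$. Observing the output is equivalent to observing $Y=(f-f_0)/\sigma$. By regularity, each moment of $Y$ stays bounded as $\sigma\to0$.

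**Comparing moments.** Write $\operatorname{cum}_r$ for the $r$-th cumulant. We claim that, for each $r\ge1$,

$$\operatorname{cum}_r f(G,Z)-\operatorname{cum}_rf(H,Z)=O(\sigma^{k+2r-2}).\tag{4}$$

By (1) and multilinearity, it suffices to consider the joint cumulant of $t_{T_1},\dots,t_{T_r}$. Put $T=T_1\sqcup\dots\sqcup T_r$. By the Leonov–Shiryaev formula [21], this cumulant is the sum (2), restricted to partitions whose blocks connect the $r$ forests.

For Gaussian noise, only singletons and pairs contribute. A partition with $j$ pairs has coefficient $\sigma^{2j}$. Choose $r-1$ of its pairs that form a spanning tree on $\{T_1,\dots,T_r\}$, and glue along these first. Each of these gluings joins different components, so the cycle rank stays zero. Each remaining pair raises it by at most one. Thus $\beta(T/\pi)\le j-r+1$.

The term is therefore equal on $G$ and $H$ unless $j\ge\beta^*+r-1$. This proves (4).

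After rescaling, the $r$-th cumulants of $Y_G$ and $Y_H$ differ by $O(\sigma^{k+r-2})$. Moments are polynomials in cumulants, so

$$\mathbb EY_G^r-\mathbb EY_H^r=O(\sigma^{k-1})\qquad\text{for every }r.\tag{5}$$

The second moment of $Y$ tends to $|\nabla_Zf|^2$, evaluated at $\mathbf 1$. Hence the gradients on $G$ and $H$ have the same norm $\nu>0$. Let $\gamma$ be the density of $\mathcal N(0,\nu^2)$.

**Expanding the laws.** The next lemma is a finite-dimensional expansion of a classical type [22]. We include a proof.

**Lemma 3.** *Let $g:\mathbb R^N\to\mathbb R$ be Borel, polynomially bounded and smooth near $0$, with $g(0)=0$ and $|\nabla g(0)|=\nu>0$. Let $\xi$ be standard Gaussian in $\mathbb R^N$, and let $Y=g(\sigma\xi)/\sigma$. For each $J$ there are polynomials $P_1,\dots,P_J$ such that, for every $r$,*

$$\int(1+|y|^r)\,\Big|\mathbb P(Y\in dy)-\gamma(y)\Big(1+\sum_{j=1}^J\sigma^jP_j(y)\Big)dy\Big|=o(\sigma^J).$$

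*Proof.* Rotate so that $\nabla g(0)=\nu e_1$. The map $\Phi(x)=(g(x)/\nu,x_2,\dots,x_N)$ has derivative $I$ at $0$. Let $\Psi$ be its smooth local inverse, and put $R=\log(1/\sigma)$.

For small $\sigma$, the event $\{\sigma\xi=\Psi(\sigma v)\text{ for some }|v|\le R\}$ contains $\{|\xi|\le R/2\}$. Its complement has probability smaller than every power of $\sigma$. By polynomial growth and Cauchy–Schwarz, the same holds with the weight $1+|Y|^r$.

On this event, $V=\Phi(\sigma\xi)/\sigma$ satisfies $Y=\nu V_1$. Let $\gamma_N$ be the standard Gaussian density. On $|v|\le R$, the density of $V$ is

$$\gamma_N\big(\Psi(\sigma v)/\sigma\big)\det D\Psi(\sigma v)=\gamma_N(v)\Big(1+\sum_{j=1}^J\sigma^jQ_j(v)+O(\sigma^{J+1}R^C)\Big).$$

The equality follows from Taylor's theorem, for some polynomials $Q_j$ and a constant $C$. Extending the polynomial part to all of $\mathbb R^N$ changes it by less than every power of $\sigma$, even with a polynomial weight. Now integrate out $v_2,\dots,v_N$. ∎

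Apply Lemma 3 to both graphs with $J=2k$. By (5), for $j<k-1$ the polynomial $P_j^G-P_j^H$ is orthogonal in $L^2(\gamma)$ to every monomial. It is therefore zero.

Let $p_G,p_H$ be the two approximating densities, restricted to $|y|\le\log(1/\sigma)$. For small $\sigma$, both are at least $\gamma/2$ on this interval. Hence

$$\int(\sqrt{p_G}-\sqrt{p_H})^2\le\int\frac{(p_G-p_H)^2}{2\gamma}=O(\sigma^{2k-2}).$$

Each $p$ is within $o(\sigma^{2k})$ of the corresponding law in total variation norm. That norm bounds the squared Hellinger distance between positive measures. By the triangle inequality, the laws of $Y_G$ and $Y_H$ are at Hellinger distance $O(\sigma^{k-1})$.

Squared Hellinger distance is subadditive over products. So the laws of $S$ samples are at total variation distance $O(\sqrt S\,\sigma^{k-1})$. A successful test needs distance at least $1/3$, which forces $S=\Omega(\sigma^{-(2k-2)})$. ∎

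### E.2 Part (b)

Let $k=2\tau^*$. The output takes values in a finite set that does not depend on $\sigma$. Compose the readout with the indicator of each value and apply Theorem 1(a). The two output laws are then at total variation distance $O(\sigma^k)$. The laws of $S$ samples are at distance $O(S\sigma^k)$, so $S=\Omega(\sigma^{-k})$. ∎

### E.3 Part (c)

**Gaussian noise.** The graph $G$ has an edge, since the WL test identifies edgeless graphs. The plain network with output $\sum_v\sum_{u\in N(v)}z_{uv}\deg u$ has nonzero gradient. By (∗), so does almost every tanh network, and part (a) applies.

Almost every such network has gap $\Theta(\sigma^{2\beta^*})$ and output variance $O(\sigma^2)$. By Chebyshev's inequality, the sample mean succeeds with $O(\sigma^{2-4\beta^*})$ passes.

**Bernoulli noise.** The network $f^*$ of Section C uses $\tau^*$ tuples. If no weight is dropped in the channels of a tuple $t$, then $\eta^t\equiv0$ and $f^*=0$. Different tuples use independent channels, so $\mathbb P(f^*\ne0)=O(\sigma^{2\tau^*})$.

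Since $f^*$ is bounded, its variance is $O(\sigma^{2\tau^*})$, while its gap is $\Theta(\sigma^{2\tau^*})$. Its sample mean therefore succeeds with $O(\sigma^{-2\tau^*})$ passes.

There are finitely many configurations $(G,Z)$ and $(H,Z)$. By (∗), almost every tanh network separates every two configurations that $f^*$ separates. Then $f^*$ is a function of its output, and the same test applies. ∎

## F Proof of Theorem 3

A homomorphism $\varphi:F'\to B$ is an *oddomorphism* if two conditions hold:

- each vertex $x$ is *odd* or *even*, meaning that $|N(x)\cap\varphi^{-1}(v)|$ has that parity for every neighbor $v$ of $\varphi(x)$;
- each fiber contains an odd number of odd vertices.

Roberson [13, Theorem 3.13] proved that $\hom(F,B_0)\ne\hom(F,B_1)$ if and only if some homomorphism $F\to B$ restricts to an oddomorphism on a subgraph $F'$ of $F$.

The identity is an oddomorphism, so $B$ is distinguishing. Now let $F$ be any distinguishing pattern, with $F'$ and $\varphi$ as above. Restrict an optimal cover of $F$ to a cover $D$ of $F'$.

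The map $C\mapsto\varphi^{-1}(C)$ on edge sets is linear over $\mathbb F_2$. It is injective, because every edge of $B$ has an odd number of preimages. If all degrees in $C$ are even, so are all degrees in $\varphi^{-1}(C)$: each is a sum of an even number of terms of equal parity.

The map thus embeds the cycle space of $B[U]$ in that of $F'[\varphi^{-1}U]$. Comparing dimensions gives

$$\beta(B[U])\le\beta(F'[\varphi^{-1}U])\le D(\varphi^{-1}U).$$

So $v\mapsto D(\varphi^{-1}v)$ is a cover of $B$. Subadditivity of $w_q$ gives $\operatorname{cost}_q(B)\le\operatorname{cost}_q(F)$, which proves the first claim.

Clearly $w_q\le w_{q'}$ implies $k_q\le k_{q'}$. For the converse, take $B=K_{2,d+1}$, which has cycle rank $d$. Placing $d$ on one vertex of degree $d+1$ gives a cover. It is optimal by monotonicity and subadditivity. Hence $k_q(B_0,B_1)=w_q(d)$.

The displayed inequalities follow from $2\le w_q(d)\le2d$. The Gaussian law is determined by its moments, so a non-Gaussian $\xi$ has $\kappa_s(\xi)\ne0$ for some $s\ge3$. Then $w_q(s-1)\le s<2(s-1)$. For Bernoulli noise, $w_q(2)=2<4$. ∎

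## G Proof of Theorem 4

Color the eight faces of an octahedron black and white, so that faces sharing an edge have different colors. For $1\le i\le M$, define a bipartite graph $O_i$ as follows. One side consists of the six corners. The other has $M+i$ copies of each black face and $M-i$ copies of each white face. Each copy is adjacent to its three corners.

The graph $O_i$ has $8M+6$ vertices. Corners have degree $4M$, and faces have degree 3.

**Patterns with few cycles see polynomials of low degree.** Let $F$ be connected with $\beta(F)\le d$, where $d\ge1$. We claim that $\hom(F,O_i)$ is a polynomial in $i$ of degree at most $2d-2$.

The count is zero unless $F$ is bipartite. In that case, treat separately the two choices of the side sent to the corners. Deleting a leaf divides the count by 3 or by $4M$, independently of $i$. So trees give constants, and otherwise we may assume that $F$ has minimum degree at least 2. Since $\sum_y(\deg y-2)=2\beta(F)-2$, at most $2d-2$ vertices then have degree 3 or more.

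Fix the images of the vertices sent to corners. Each other vertex may independently go to any face copy containing the images of its neighbors. The number of choices is $4M$ if those images form one corner, $2M$ if they form an edge, $M\pm i$ if they form a face, and 0 otherwise. Only vertices of degree at least 3 can contribute a factor depending on $i$. This proves the claim.

**Choosing the pair.** We use the classical pigeonhole argument for the Prouhet–Tarry–Escott problem. For $I\subseteq\{1,\dots,M\}$, the vector of power sums $\big(\sum_{i\in I}i^r\big)_{r=0}^{2d-2}$ takes at most $(M+1)^{d(2d-1)}$ values. Set

$$M=\big\lfloor\sqrt{n/14}\big\rfloor,\qquad d=\Big\lfloor\sqrt{M/(2\log_2(M+1))}\Big\rfloor .$$

For large $n$, the number of values is less than $2^M$. So two distinct sets $I,I'$ have the same vector. In particular $|I|=|I'|$.

Let $G=\bigsqcup_{i\in I}O_i$ and $H=\bigsqcup_{i\in I'}O_i$. Both have at most $14M^2\le n$ vertices, and we pad them with isolated vertices to exactly $n$. Counts from connected patterns add over components. The claim therefore gives $\beta^*>d\ge cn^{1/4}/\sqrt{\log n}$.

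**One feedback vertex suffices.** Let $\theta(v)=\sum_u|N(u)\cap N(v)|^3$. This counts the homomorphisms from $K_{2,3}$ that send a chosen vertex of degree 3 to $v$. For a black face of $O_i$,

$$\theta=27(M+i)+24(M-i)+3(M+i)=54M+6i .$$

White faces have $\theta=54M-6i$, corners have $\theta=96M^3$, and isolated vertices have $\theta=0$. The values in $(54M,60M]$ determine the index set, so the multisets of values on $G$ and $H$ differ.

Some power sum $\sum_v\theta(v)^r$ with $r\ge1$ therefore differs. This sum is the homomorphism count from $r$ copies of $K_{2,3}$ glued at the chosen vertex, and that pattern has $\tau=1$. No tree is distinguishing, so $\tau^*=1$.

Finally, every scale noise has $a_s\ge s$, and hence $w_q(j)\ge j$ for all $j$. It follows that $\operatorname{cost}_q\ge\beta$ and $k_q\ge\beta^*$. ∎
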